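\documentclass{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\def\Rb{\mathbb{R}}
\def\Scal{\mathcal{S}}
\def\Tcal{\mathcal{T}}
\def\Wcal{\mathcal{W}}
\def\Ncal{\mathcal{N}}
\def\tr{\operatorname{tr}}
\def\ntr{\overline{\operatorname{tr}}\,}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Reverse Engineering $\ell_p$ attacks: An exact recovery condition and the sharp covering radius threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
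An attacked signal can be reverse engineered by writing it as a block-sparse combination of training signals and training attacks. Thaker, Giampouras and Vidal proved that $\ell_1/\ell_2$ minimization finds the class and the attack type when the covering radius $\gamma$ of the two correct blocks is smaller than a worst-case angular distance to the other blocks. We replace this sufficient condition by an eigenvalue condition that is necessary and sufficient for every dictionary. We then show that the angular distance can be dropped when the two correct blocks are randomly oriented in $\Rb^n$. With overwhelming probability, $\cos^2\gamma\ge(1+\varepsilon)/n$ implies recovery, whatever the other $o(n)$ blocks are, and the constant $1$ is optimal. For a fixed number of randomly oriented blocks with general singular values, we determine the exact phase transition. For $L\ge4$ random subspaces of dimension $d_0=\alpha n$ it lies at $8(L-2)\alpha(1-\alpha)=L-1$. Thus $n\ge6.83\,d_0$ suffices, while the earlier geometric conditions need $n>19.3\,d_0$.
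\end{abstract}

\section{Introduction}

A perturbation of small $\ell_p$ norm can change the prediction of a neural network \cite{Szegedy,Madry}. Besides defending the network, one may want to know what was done to its input. Given $x'=x+\delta\in\Rb^n$, the task of \emph{reverse engineering} is to find the clean signal $x$, its class, and the type of the attack $\delta$.

Thaker, Giampouras and Vidal \cite{TGV} approach this task with a dictionary that has one block for each class and one block for each pair of a class and an attack type. They represent $x'$ with the smallest possible sum of block norms. Their main theorems give two conditions under which only the two correct blocks are used: the primary recovery condition (PRC) and the weaker dual recovery condition (DRC). Both have the form $\gamma<\theta$, where $\gamma$ is a covering radius of the correct blocks and $\theta$ is a worst-case angular distance to the wrong ones. This paper determines when the same convex program succeeds and when it fails.

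\myparagraph{Challenges} There are three obstacles.
\begin{enumerate}
\item The PRC and the DRC use only dual certificates in the span of the correct blocks. We will see that every condition of this kind misses the true threshold.
\item The known exact conditions quantify over all signals, null vectors or dual points. For blocks of large dimension, these are high-dimensional sets.
\item Recovery must hold for all signals and attacks at once. The directions that cause failure form a nonconvex cone, so the phase transition theory for convex cones does not apply.
\end{enumerate}

\myparagraph{Paper contributions}
First, we prove that recovery is equivalent to the positivity of one eigenvalue of a weighted combination of the blocks, with one scalar weight per block (Theorem~\ref{the:sc}). The DRC implies this condition.

Second, for randomly oriented correct blocks, we replace $\theta$ by the universal angle $\cos^{-1}(1/\sqrt n)$ and show that this angle is optimal (Theorem~\ref{the:cc}). The wrong blocks may be arbitrary. Nothing is assumed about the ranks or the singular values of the blocks.

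Third, for a fixed number of randomly oriented blocks, we give a formula for the phase transition in terms of their limiting spectra, and we prove both success and failure (Theorem~\ref{the:phase}).

Finally, we evaluate the formula for random subspaces and measure how far the earlier conditions are from it (Section~\ref{sec:compare}). All proofs are in the Appendix.

\section{Related Work}

\myparagraph{Reverse engineering of attacks} The closest work is \cite{TGV}, whose model and convex program we keep. A later paper \cite{TGV2} replaces the signal dictionary by a generative network and studies the convergence of an inversion algorithm.

\myparagraph{Deterministic recovery conditions} Conditions based on covering radii were developed for $\ell_1$ minimization in \cite{YV,RVY}. Other sufficient conditions for blocks include subspace coherence \cite{EV}, the block exact recovery condition \cite{EKB}, and the verifiable conditions of \cite{JKNP}. Necessary and sufficient conditions appear as null space properties \cite{SPH,Kaba}, as the tight dual condition of \cite{RVY}, and as Proposition~5.1 of \cite{TGV}. We start from the last of these and eliminate its quantifier over signals. This uses the variational form of the $\ell_1/\ell_2$ norm known from kernel learning \cite{MP}, together with Yuan's version of the S-lemma \cite{Yuan}.

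\myparagraph{Random dictionaries} Random orientation is a standard model for demixing. Its phase transition is known for a \emph{fixed} signal \cite{ALMT,MT}, whereas the guarantee of \cite{TGV} concerns all signals on a support. For that stronger notion, Stojnic \cite{Stojnic} obtains sufficient conditions from Gordon's theorem \cite{Gordon} when the null space of the dictionary is uniformly distributed. Blocks with prescribed singular values do not have such a null space in general. We are not aware of an earlier sharp threshold for them. Our main probabilistic tool is the strong convergence of Gaussian matrices \cite{Schultz,CGV}.

\section{Block-sparse model and recovery problem}

With $r$ classes and $a$ attack types, the dictionary has $L=r(a+1)$ blocks $D_s[i]$ and $D_a[i][j]$. As in \cite{TGV}, each block has $m$ columns of unit norm in $\Rb^n$. Fix a class $i^*$ and an attack type $j^*$. We write $D_1=D_s[i^*]$ and $D_2=D_a[i^*][j^*]$ for the correct blocks, and $D_3,\dots,D_L$ for all the others, where $L\ge3$. Put
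\[
\Tcal=\{1,2\},\qquad \Wcal=\{3,\dots,L\},\qquad G_k=\frac nm D_kD_k^\top ,
\]
so that $\tr G_k=n$. Let $\Scal_k$ be the range of $D_k$, let $\Scal=\Scal_1+\Scal_2$, and let $d=\dim\Scal$. The model is $x\in\Scal_1$ and $\delta\in\Scal_2$, and the program is
\begin{equation}\label{eq:program}
\min_{c_1,\dots,c_L}\ \sum_{k=1}^L\|c_k\|\qquad\text{s.t.}\qquad x'=\sum_{k=1}^LD_kc_k .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm.

\begin{definition}
\emph{Recovery holds} if, for every $x'\in\Scal$, every minimizer of \eqref{eq:program} has $c_k=0$ for all $k\in\Wcal$.
\end{definition}

If also $\Scal_1\cap\Scal_2=\{0\}$, then recovery gives $D_1c_1=x$ and $D_2c_2=\delta$. In our notation, the geometric quantities of \cite{TGV} are as follows.

\begin{definition}
The \emph{covering radius} $\gamma$ and the \emph{angular distance} $\theta(\mathcal V)$ of a set $\mathcal V$ are the angles in $[0,\pi/2]$ with
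\[
n\cos^2\gamma=\min_{w\in\Scal,\ \|w\|=1}\ \max_{k\in\Tcal}w^\top G_kw,\qquad
n\cos^2\theta(\mathcal V)=\sup_{w\in\mathcal V\setminus\{0\}}\ \max_{k\in\Wcal}\frac{w^\top G_kw}{\|w\|^2}.
\]
The set $\mathcal A$ of \emph{dual points} consists of the extreme points of $\mathcal K^o=\{w\in\Scal:\max_{k\in\Tcal}w^\top G_kw\le n\}$.
\end{definition}

The PRC is $\gamma<\theta(\Scal)$, and the DRC is $\gamma<\theta(\mathcal A)$. We also consider the block form of the universal dual condition of \cite{RVY}, which is implied by the exact recovery condition of \cite{EKB}:
\begin{equation}\tag{UDC}
\max_{k\in\Wcal}w^\top G_kw<\max_{k\in\Tcal}w^\top G_kw\qquad\text{for all }w\in\Scal\setminus\{0\}.
\end{equation}

\begin{remark}
The list of wrong blocks in \cite{TGV} omits $D_a[i][j^*]$ for $i\ne i^*$. We read the PRC and the DRC with these blocks included, which is necessary. Indeed, if $m=1$, $D_1=e_1$, $D_2=e_2$ and an omitted block equals $(e_1+e_2)/\sqrt2$, then that block represents $e_1+e_2$ more cheaply than the correct ones.
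\end{remark}

\section{Theoretical analysis of block-sparse recovery}

For $G\succeq0$, let $\|x\|_G=\min\{\|c\|:G^{1/2}c=x\}$, with $\min\emptyset=\infty$. Up to a common factor, the costs of representing $x$ with the correct and with the wrong blocks are
\[
p_+(x)=\min\Big\{\sum_{k\in\Tcal}\|x_k\|_{G_k}:\sum_{k\in\Tcal}x_k=x\Big\},\qquad
p_-(x)=\min\Big\{\sum_{k\in\Wcal}\|x_k\|_{G_k}:\sum_{k\in\Wcal}x_k=x\Big\}.
\]

\begin{proposition}[{\cite[Proposition 5.1]{TGV}}]\label{prop:cost}
Recovery holds if and only if $p_+(x)<p_-(x)$ for all $x\in\Scal\setminus\{0\}$.
\end{proposition}

Our first result removes the variable $x$. For $t\in[0,1]$ and a probability vector $\pi$ on $\Wcal$, put
\[
A_t=tG_1+(1-t)G_2,\qquad B_\pi=\sum_{k\in\Wcal}\pi_kG_k .
\]
We write $\lambda_d$ for the $d$th largest eigenvalue.

\begin{theorem}\label{the:sc}
For every dictionary, recovery holds if and only if the following spectral condition holds:
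\begin{equation}\tag{SC}
\min_\pi\ \max_{t\in[0,1]}\ \lambda_d(A_t-B_\pi)>0 .
\end{equation}
Moreover, $n\cos^2\gamma=\max_t\lambda_d(A_t)$, and $\mathrm{PRC}\Rightarrow\mathrm{DRC}\Rightarrow\mathrm{UDC}\Rightarrow\mathrm{SC}$.
\end{theorem}

By Weyl's inequality, a grid search finds the left side of (SC) to accuracy $\varepsilon\in(0,1)$ with $(n/\varepsilon)^{O(L)}$ eigenvalue computations. This is polynomial in the dimension when $L$ is fixed.

Next, we give a condition that involves the covering radius alone. By a \emph{random rotation} we mean a Haar distributed orthogonal matrix.

\begin{theorem}\label{the:cc}
For every $\varepsilon>0$ there is $c>0$ such that (a) and (b) hold for all $n$ and $m$ and every dictionary with $L\le cn$ blocks.
\begin{enumerate}
\item[(a)] Apply independent random rotations to $D_1$ and $D_2$. Outside an event of probability at most $c^{-1}e^{-cn}$, recovery holds whenever the rotated blocks satisfy the covering condition
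\begin{equation}\tag{CC}
\cos^2\gamma\ge\frac{1+\varepsilon}{n}.
\end{equation}
\item[(b)] Apply instead one common random rotation to $D_1$ and $D_2$. Then the same is true with (CC) replaced by $(n-d)\cos^2\gamma\ge1+\varepsilon$.
\end{enumerate}
Conversely, in any dictionary, recovery fails if $n\cos^2\gamma\le\lambda_{\min}(B_\pi)$ for some $\pi$. In particular, if the wrong atoms together form a tight frame of $\Rb^n$, then recovery fails whenever $\cos^2\gamma\le1/n$.
\end{theorem}

The number $1/n$ is the mean of $\|D_k^\top w\|^2/m$ over all unit vectors $w$. So (CC) is the PRC with the worst-case correlation replaced by the average one. Part (b) allows the attack block to depend on the signal block in any way. Its factor $n-d$ is familiar from Gordon's bound on random sections \cite{Gordon}. Part (a) removes this loss and matches the converse.

A small number of wrong blocks may allow recovery beyond (CC). To find the exact boundary, we fix $L$ and let $n\to\infty$.

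\begin{definition}\label{def:model}
In the \emph{randomly oriented model}, $G_k=O_k\Lambda_kO_k^\top$, where the $O_k$ are independent random rotations and the $\Lambda_k\succeq0$ are deterministic with uniformly bounded norms. The spectral distribution of $\Lambda_k$ converges to a measure $\nu_k$. Its smallest nonzero eigenvalue converges to $\ell_k=\min(\operatorname{supp}\nu_k\setminus\{0\})>0$. The relative ranks $\alpha_k=\nu_k((0,\infty))$ lie in $(0,1)$, and $\sum_{k\in\Tcal}\alpha_k<1$.
\end{definition}

\begin{definition}
For $\tau>0$, let
\[
J_k(u,\tau)=\int\frac{\lambda-\tau}{\lambda+u}\,d\nu_k(\lambda),\qquad
F_k^+(\tau)=\inf_{-\ell_k<u\le-\tau}J_k(u,\tau),\qquad
F_k^-(\tau)=\sup_{u>0}J_k(u,\tau),
\]
with $F_k^+(\tau)=1$ if $\tau\ge\ell_k$. The \emph{load} of the dictionary is
\[
\Delta=\inf_{\tau>0}\Big[\sum_{k\in\Tcal}F_k^+(\tau)+\sum_{k\in\Wcal}F_k^-(\tau)\Big].
\]
\end{definition}

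\begin{theorem}\label{the:phase}
In the randomly oriented model, the probability that recovery holds tends to $1$ if $\Delta<1$, and it tends to $0$ if $\Delta>1$.
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{the:phase} does not use the normalization $\tr G_k=n$, and it works for any set $\Tcal$ with $|\Tcal|\ge2$. It therefore also covers weighted programs and superpositions of several attack types.
\end{remark}

\section{Comparison on random subspaces}\label{sec:compare}

Let $L\ge4$ be fixed. Suppose that the $\Scal_k$ are independent uniformly distributed subspaces of dimension $d_0$, with $d_0/n\to\alpha\in(0,1/2)$. Suppose also that each block is a tight frame of its subspace, for example an orthonormal basis.

\begin{corollary}\label{cor:sub}
The probability that recovery holds tends to $1$ if $8(L-2)\alpha(1-\alpha)<L-1$, and it tends to $0$ if $8(L-2)\alpha(1-\alpha)>L-1$. In particular, $1/\alpha\ge4+2\sqrt2$ suffices for every $L$, and no smaller constant does.
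\end{corollary}

\begin{proposition}\label{prop:old}
Let $\beta=\sin^{-1}\sqrt\alpha$ and $\beta'=\sin^{-1}\sqrt{2\alpha}$. With probability tending to $1$, the PRC and the DRC both hold if $2\beta+\beta'<\pi/4$, both fail if $2\beta+\beta'>\pi/4$, and the UDC fails if $\alpha>1/10$. The largest principal cosine $\mu$ between two blocks tends to $\sin2\beta$ in probability.
\end{proposition}

Table~\ref{tab} lists the resulting requirements. The third row shows that dual certificates inside $\Scal$ cannot reach the threshold.

\begin{table}[h]
\centering
\caption{Asymptotic ratio $n/d_0$ required for random subspaces.}\label{tab}
\begin{tabular}{lc}
\toprule
Condition & Required $n/d_0$\\
\midrule
Subspace coherence, $3\mu<1$ \cite{EV} & $18+12\sqrt2\approx34.97$\\
PRC and DRC \cite{TGV} & $\approx19.38$\\
UDC and block exact recovery condition \cite{RVY,EKB} & at least $10$\\
\midrule
Exact threshold, supremum over $L$ & $4+2\sqrt2\approx6.83$\\
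Exact threshold, $10$ classes and $3$ attack types ($L=40$) & $\approx6.62$\\
\bottomrule
\end{tabular}
\end{table}

\myparagraph{Correlated atoms} For other wrong blocks the gap is unbounded. Keep the random correct blocks, and suppose that a fixed wrong block has $\|D_3\|^2\ge m/2$, as happens when its atoms are close to a common direction. Let $v$ be its top left singular vector and $P_\Scal$ the projection onto $\Scal$. Then $\cos^2\theta(\Scal)\ge\|P_\Scal v\|^2/2$, which concentrates at $d/(2n)$. On the other hand, $\cos^2\gamma\le1/d$, because $d\,\lambda_d(A_t)\le\tr A_t=n$. So the PRC fails with probability tending to $1$ once $d\ge2\sqrt n$. Theorem~\ref{the:cc}, together with \eqref{eq:gamma} below, still gives recovery for $d=0.29\,n$.

\section{Conclusion}

We characterized the dictionaries for which $\ell_1/\ell_2$ minimization identifies the class and the attack type of every signal in the model. Under random orientation, we found the sharp condition on the covering radius and the exact phase transition. Like those of \cite{TGV}, these guarantees concern noiseless data. The constant $c$ in Theorem~\ref{the:cc} is not explicit, and the critical case $\Delta=1$ is not decided. A natural next step is a threshold for models in which all attack blocks of a class are correlated with its signal block.

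\appendix
\section{Theoretical Results}

We write $\ntr=n^{-1}\tr$. \emph{Overwhelming probability} means probability at least $1-c^{-1}e^{-cn}$, where $c>0$ depends only on the parameters that have been fixed. Besides standard Gaussian and spherical concentration, we use the following known facts.

\begin{enumerate}
\item[(F1)] \emph{Yuan's lemma} \cite{Yuan}. For real symmetric matrices $M_1,M_2$,
\[
\min_{\|w\|=1}\max_{k=1,2}w^\top M_kw=\max_{t\in[0,1]}\lambda_{\min}(tM_1+(1-t)M_2).
\]

\item[(F2)] \emph{Free products} \cite[Chapter 5]{AGZ}. Let free self-adjoint elements $\mathsf a_1,\dots,\mathsf a_K$ generate a $C^*$-algebra with faithful trace $\varphi$. Then $L^2(\varphi)$ is the closed span of $1$ and the words $b_1\cdots b_i$, where $b_j$ is a centered function of $\mathsf a_{k_j}$ and $k_j\ne k_{j+1}$. Words with different index sequences are orthogonal. Let $Q_k$ project onto the words with $k_1=k$. The $Q_k$ are mutually orthogonal, and every continuous function $b$ of $\mathsf a_k$ satisfies
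\begin{equation}\label{eq:free}
(1-Q_k)\,b\,(1-Q_k)=\varphi(b)(1-Q_k).
\end{equation}

\item[(F3)] \emph{Strong convergence} \cite{Schultz,CGV}. Let $Z_1,\dots,Z_K$ be independent GOE matrices, scaled to have limiting spectrum $[-2,2]$. Let $\mathsf z_1,\dots,\mathsf z_K$ be free standard semicircular elements. For every polynomial $P$ with fixed matrix coefficients, $\limsup_n\|P(Z)\|\le\|P(\mathsf z)\|$ almost surely.

\item[(F4)] \emph{Asymptotic freeness} \cite{CS,AGZ}. Take uniformly bounded symmetric matrices whose spectral distributions tend to $\nu_k$, and conjugate them by independent random rotations. Normalized traces of polynomials in them converge in probability to those of free elements with laws $\nu_k$. By concentration on $SO(n)$ \cite[Section 4.4]{AGZ}, the spectral distribution of the sum of the first two lies outside a given weak neighborhood of $\nu_1\boxplus\nu_2$ with exponentially small probability.

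The last statement extends to positive semidefinite matrices with $\ntr\le1$. Indeed, truncating the eigenvalues at $C$ is a perturbation of rank at most $n/C$, and $\boxplus$ is weakly continuous \cite{BV}.

\item[(F5)] \emph{Subordination} \cite{Biane,BB}. Let $g_j(z)=\int(z-\lambda)^{-1}d\nu_j(\lambda)$, and let $g$ be the same transform of $\nu_1\boxplus\nu_2$. There are analytic maps $\omega_1,\omega_2$ on the upper half-plane with $\operatorname{Im}\omega_j(z)\ge\operatorname{Im}z$, $g=g_j\circ\omega_j$, and $\omega_1(z)+\omega_2(z)=z+1/g(z)$.
\end{enumerate}

We also need three elementary observations. First, $\|x\|_{B_\pi}^2$ is the minimum of $\sum_{k\in\Wcal}\|x_k\|_{G_k}^2/\pi_k$ over $\sum_{\Wcal}x_k=x$, with $x_k=0$ when $\pi_k=0$. Minimizing over $\pi$ by Cauchy--Schwarz, and arguing in the same way for $\Tcal$, gives
\begin{equation}\label{eq:var}
p_-(x)=\min_\pi\|x\|_{B_\pi},\qquad p_+(x)=\min_t\|x\|_{A_t}.
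\end{equation}

Second, let $G\succeq0$ and $u\ne0$, and suppose that $\lambda+u>0$ for all nonzero eigenvalues $\lambda$ of $G$. Then $H=G(G+u)^{-1}\succeq0$, and
\begin{equation}\label{eq:H}
\|x\|_H^2-\|x\|^2=u\,\|x\|_G^2\qquad\text{for $x$ in the range of $G$.}
\end{equation}

Third, for $\rho>1$ there is a set $\Ncal_\rho$ of at most $e^{C(\rho)N}$ strictly positive probability vectors in $\Rb^N$ such that every probability vector $\pi$ satisfies $\pi\le\rho\pi'$ for some $\pi'\in\Ncal_\rho$. To see this, let $M=\lceil N/(\rho-1)\rceil$ and take the strictly positive probability vectors with entries in $(M+N)^{-1}\mathbb Z$. There are at most $2^{M+N}$ of them, and one of them dominates $(\lfloor M\pi_k\rfloor+1)/(M+N)\ge\pi_k/\rho$. With \eqref{eq:var}, this gives
\begin{equation}\label{eq:net}
\min_{\pi\in\Ncal_\rho}\|x\|_{B_\pi}^2\le\rho\,p_-(x)^2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:cost}}

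Assume the inequality. Suppose that a minimizer uses a wrong block, and let $x=\sum_{\Wcal}D_kc_k$, which lies in $\Scal$. If $x=0$, deleting the wrong coefficients lowers the cost. Otherwise, replacing them by an optimal correct representation of $x$ lowers the cost. Both cases are impossible.

Conversely, suppose that recovery holds and $x\in\Scal\setminus\{0\}$. Then the optimal cost for $x$ is $p_+(x)$, and no representation by wrong blocks is optimal. Hence $p_-(x)>p_+(x)$. \qed

\subsection{Proof of Theorem \ref{the:sc}}

By Proposition~\ref{prop:cost} and \eqref{eq:var}, recovery holds if and only if, for every $\pi$, we have $p_+<1$ on the compact set $E_\pi=\{x\in\Scal:\|x\|_{B_\pi}\le1\}$. Fix $\pi$.

The function $p_+$ is a norm on $\Scal$, with dual norm $\max_{k\in\Tcal}(w^\top G_kw)^{1/2}$. The points of $E_\pi$ are the vectors $B_\pi^{1/2}c$ with $\|c\|\le1$ and $c\perp B_\pi^{1/2}\Scal^\perp$. So the squared support function of $E_\pi$ at $w\in\Scal$ is
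\[
b(w)=\min_{z\in\Scal^\perp}(w+z)^\top B_\pi(w+z).
\]
This is a quadratic form, and the minimum is attained at some $z(w)$ that is linear in $w$. By duality, $p_+<1$ on $E_\pi$ if and only if
\begin{equation}\label{eq:b}
b(w)<\max_{k\in\Tcal}w^\top G_kw\qquad\text{for all }w\in\Scal\setminus\{0\}.
\end{equation}
By (F1), this holds if and only if there is $t$ with $b(w)<w^\top A_tw$ on $\Scal\setminus\{0\}$.

Recall that $A_t$ vanishes on $\Scal^\perp$. For such a $t$, the matrix $A_t-B_\pi$ is therefore positive definite on the $d$-dimensional space $\{w+z(w):w\in\Scal\}$, and $\lambda_d(A_t-B_\pi)>0$. Conversely, suppose that $A_t-B_\pi$ is positive definite on some $d$-dimensional space. That space meets $\Scal^\perp$ only at $0$, so it projects onto $\Scal$. Thus each $w\in\Scal\setminus\{0\}$ has a $z\in\Scal^\perp$ with $w^\top A_tw>(w+z)^\top B_\pi(w+z)\ge b(w)$. The minimum in (SC) is attained by continuity, so recovery is equivalent to (SC).

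The formula for $\gamma$ is (F1) applied on $\Scal$. The PRC implies the DRC because $\mathcal A\subset\Scal$. Under the DRC, every $w\in\mathcal A$ satisfies
\[
\max_{k\in\Wcal}w^\top G_kw<n\cos^2\gamma\,\|w\|^2\le\max_{k\in\Tcal}w^\top G_kw\le n .
\]
The left side is convex in $w$, so it is less than $n$ on $\mathcal K^o=\operatorname{conv}\mathcal A$. By homogeneity this is the UDC. Finally, the UDC implies \eqref{eq:b}, since $b(w)\le w^\top B_\pi w$. \qed

\subsection{Proof of Theorem \ref{the:cc}}

We need two lemmas. The first uses the decomposition by first letters that is customary in norm estimates for free sums \cite{HP,Lehner}, and the coupling with Gaussian matrices from \cite{BCN,CM}.

\begin{lemma}\label{lem:quad}
Fix $K\ge2$, constants $C,\eta>0$, and $f_1,\dots,f_K>0$ with $\sum_kf_k<1$. Let $H_1,\dots,H_K$ be obtained by conjugating deterministic positive semidefinite matrices by independent random rotations. Assume that $\|H_k\|\le C$ and $\ntr H_k\le f_k-\eta$. With overwhelming probability, all $x_k\in\operatorname{range}H_k$ with $\sum_kx_k=0$ satisfy
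\[
\sum_{k=1}^K\frac{\|x_k\|_{H_k}^2-\|x_k\|^2}{1-f_k}\ge0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: free variables.} Let $\chi_k\ge0$ be bounded Lipschitz functions with $\varphi(\chi_k(\mathsf z_k)^2)\le f_k-\eta/2$. For $y_k\in L^2(\varphi)$, put $x_k=\chi_k(\mathsf z_k)y_k$. Also put $x_0=-\sum_{k\ge1}x_k$ and $f_0=1-\sum_{k\ge1}f_k$. By \eqref{eq:free}, the operator $(1-Q_k)\chi_k(\mathsf z_k)$ has squared norm $\varphi(\chi_k(\mathsf z_k)^2)$. Hence
\begin{equation}\label{eq:small}
\|(1-Q_k)x_k\|^2\le(1-\eta/2)f_k\|y_k\|^2 .
\end{equation}
For $j\ge1$ we have $Q_jx_j=-\sum_{k\ne j}Q_jx_k$, where the sum includes $k=0$. By Cauchy--Schwarz, $\|Q_jx_j\|^2\le(1-f_j)\sum_{k\ne j}\|Q_jx_k\|^2/f_k$. Since the $Q_j$ are mutually orthogonal,
\[
\sum_{j\ge1}\frac{\|Q_jx_j\|^2}{1-f_j}\le\frac{\|x_0\|^2}{f_0}+\sum_{k\ge1}\frac{\|(1-Q_k)x_k\|^2}{f_k}.
\]
Add $\sum_{k\ge1}\|(1-Q_k)x_k\|^2/(1-f_k)$ to both sides and use \eqref{eq:small}. This gives
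\begin{equation}\label{eq:form}
\frac{\|x_0\|^2}{f_0}+\sum_{k\ge1}\frac{\|y_k\|^2-\|x_k\|^2}{1-f_k}\ge\frac\eta2\sum_{k\ge1}\|y_k\|^2 .
\end{equation}

\emph{Step 2: Gaussian matrices.} The left side of \eqref{eq:form} is the quadratic form of a $K\times K$ matrix $M(\mathsf z)$ of polynomials in the $\chi_k(\mathsf z_k)$. Approximate the $\chi_k$ by polynomials on $[-3,3]$, and apply (F3) to $\kappa I-M$ for a large constant $\kappa$. We obtain $\liminf_n\lambda_{\min}(M(Z))\ge\eta/2$ almost surely. The maps $Z_k\mapsto\chi_k(Z_k)$ are bounded in operator norm and Lipschitz in Frobenius norm. So $\lambda_{\min}(M(Z))$ is Lipschitz in Frobenius norm, uniformly in $n$. The entries of $Z_k$ have variance $O(1/n)$, and Gaussian concentration gives $M(Z)\succeq0$ with overwhelming probability.

\emph{Step 3: coupling.} By orthogonal invariance, we may give $H_k$ and $Z_k$ the same eigenvectors, with both lists of eigenvalues in increasing order. Fix $k$, and call these eigenvalues $h_i$ and $z_i$. Take an integer $p\ge\max(4,8C/\eta)$. Let $-2=\zeta_0<\dots<\zeta_{p-1}$ be the $j/p$-quantiles of the semicircle law. Let $\bar h_j$ be the number $h_{\lceil n\min(j+2,p)/p\rceil}$ rounded up to a multiple of $C/p$. Let $\chi_k$ interpolate linearly between the values $\chi_k(\zeta_j)=\bar h_j^{1/2}$, and let it be constant outside $[\zeta_0,\zeta_{p-1}]$.

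Comparing monotone Riemann sums gives $\varphi(\chi_k(\mathsf z_k)^2)\le\ntr H_k+4C/p\le f_k-\eta/2$. The function $\chi_k$ belongs to a finite family that depends only on $C$ and $p$, so the constants in Step 2 are uniform.

By Wigner's theorem and Gaussian concentration, with overwhelming probability at most $(j+1)n/p$ of the $z_i$ lie below $\zeta_j$, for each $j$. On this event $\chi_k(z_i)^2\ge h_i$ for all $i$, that is, $H_k\preceq\chi_k(Z_k)^2$. Every $x_k\in\operatorname{range}H_k$ can then be written as $\chi_k(Z_k)y_k$ with $\|y_k\|\le\|x_k\|_{H_k}$. The claim follows from $M(Z)\succeq0$.
\end{proof}

The second lemma is what allows $n$ in place of $n-d$ in part (a).

\begin{lemma}\label{lem:trace}
Fix $\ell>1$, $u\in(0,\ell)$ and $\eta>0$. Let $X=X_1+X_2$, where $X_1,X_2$ are nonzero deterministic positive semidefinite matrices conjugated by independent random rotations, and $\ntr X=1$. With overwhelming probability, the following implication holds: if $X$ has no eigenvalue in $(0,\ell)$, then $\ntr(u-X)^{-1}\ge-\eta$.
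\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of instances with $n\to\infty$ in which the implication fails with probability $e^{-o(n)}$. The trace bound gives tightness, so we may assume that the spectral distribution of $X_j$ tends to some $\nu_j$. By (F4), we can choose outcomes in the failure event along which the spectral distribution of $X$ tends to $\nu=\nu_1\boxplus\nu_2$. On that event $\operatorname{rank}X\le n/\ell$. Therefore
\[
\operatorname{supp}\nu\subset\{0\}\cup[\ell,\infty),\qquad \nu(\{0\})\ge1-1/\ell,\qquad g(u)\le-\eta .
\]

\emph{Case 1: one of the $\nu_j$ is the point mass at $0$.} Say it is $\nu_2$, so that $\nu=\nu_1$. Write $X_j=V_jV_j^\top$, where $V_j$ is a randomly rotated fixed matrix of full column rank. On the failure event $\operatorname{rank}X<n$, so almost surely $[V_1,V_2]$ has full column rank. Its Gram matrix is then at least $\ell I$.

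In particular, $X_1$ has no eigenvalue in $(0,\ell)$. Hence $(u-X_1)^{-1}$ is uniformly bounded, and $\ntr(u-X_1)^{-1}\to g(u)\le-\eta$. Let $v$ be the first column of $V_2$. A Schur complement in $[V_1,v]^\top[V_1,v]-uI\succ0$ gives
\[
0<\|v\|^2-u-v^\top X_1(X_1-u)^{-1}v=u\,v^\top(u-X_1)^{-1}v-u .
\]
So $v^\top(u-X_1)^{-1}v>0$. The direction of $v$ is uniform and independent of $X_1$. By spherical concentration, this event has exponentially small probability, which is a contradiction.

\emph{Case 2: each $\operatorname{supp}\nu_j$ contains a point $b_j>0$.} The function $g$ is decreasing on $(0,\ell)$, with $g(0+)=+\infty$ and $g(u)<0$. Let $u_0\in(0,u)$ be its zero, and put $I=(0,u_0)$.

By (F5), the positive functions $\operatorname{Im}\omega_1$ and $\operatorname{Im}\omega_2$ tend to $0$ on $I$. By reflection, each $\omega_j$ extends analytically across $I$, where it is real and $\omega_j'\ge1$. Thus $g_j=g\circ\omega_j^{-1}$ extends across the interval $\omega_j(I)$ with real positive values. By Stieltjes inversion, this interval misses $\operatorname{supp}\nu_j$. It lies in $(0,\infty)$, because $g_j<0$ on $(-\infty,0)$.

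Now $\omega_1(z)+\omega_2(z)=z+1/g(z)\to0$ as $z\downarrow0$, so $\omega_j(0+)=0$. It follows that $\omega_j(I)\subset(0,b_j)$. Hence $1/g\le b_1+b_2$ on $I$, which contradicts $g(u_0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:cc}]
(a) Put $\rho=(1+\varepsilon)^{1/7}$ and assume (CC). By Theorem~\ref{the:sc}, $\max_t\lambda_d(A_t)\ge\rho^7$. Using $\Ncal_\rho$ with $N=2$, we find $t$ in a fixed finite subset of $(0,1)$ with $\lambda_d(A_t)\ge\rho^6$. The range of $A_t$ is $\Scal$. The function
\[
\Phi(u)=\frac1n\sum_{i=1}^d\frac{\lambda_i(A_t)}{\lambda_i(A_t)-u}
\]
is convex on $[0,\rho^6)$, and $\Phi(0)=d/n\le\rho^{-6}$. Apply Lemma~\ref{lem:trace} to each of the finitely many values of $t$. Outside an event of exponentially small probability,
\[
\Phi(\rho^5)=1-\rho^5\,\ntr(\rho^5-A_t)^{-1}\le1+\rho^5\eta .
\]
For a small enough $\eta=\eta(\varepsilon)$, convexity now gives $\sigma=\sigma(\varepsilon)\in(0,1/2)$ with
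\begin{equation}\label{eq:Phi}
\Phi(\rho^4)\le(1-\rho^{-1})\rho^{-6}+\rho^{-1}(1+\rho^5\eta)\le1-2\sigma .
\end{equation}

Apply a further common random rotation to $D_1$ and $D_2$. This does not change their joint law, the value of $\gamma$, or the spectrum of $A_t$. We condition on the first two rotations. For $\pi\in\Ncal_\rho$, set
\[
H_1=A_t(A_t-\rho^4)^{-1},\quad H_2=B_\pi(B_\pi+v)^{-1},\quad f_1=1-\sigma,\quad f_2=\frac\sigma\rho,\quad v=\frac{\rho(1-f_2)}{f_2}.
\]
Then $\|H_1\|\le(1-\rho^{-2})^{-1}$ and $\ntr H_1\le f_1-\sigma$. Also $\|H_2\|\le1$, and Jensen's inequality with $\ntr B_\pi=1$ gives $\ntr H_2\le1/(1+v)<f_2$. All these constants depend only on $\varepsilon$.

For $K=2$, the conclusion of Lemma~\ref{lem:quad} depends only on the relative rotation. So it applies although $B_\pi$ is not rotated. With $x_1=-x_2=x$ and \eqref{eq:H}, it gives
\[
\frac{\rho^4}{\sigma}\|x\|_{A_t}^2\le\frac{\rho^2}{\sigma}\|x\|_{B_\pi}^2\qquad\text{for all }x\in\Scal .
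\]
If $L\le cn$ with $c$ small, a union bound makes this hold for all $\pi\in\Ncal_\rho$ with overwhelming probability. By \eqref{eq:var} and \eqref{eq:net}, $p_+^2\le\rho^{-1}p_-^2$ on $\Scal$. Proposition~\ref{prop:cost} gives recovery.

(b) Let $\alpha=d/n$. Now we can choose $t\in(0,1)$ with $\lambda_d(A_t)\ge\rho^6/(1-\alpha)$. Since $\alpha\lambda_d(A_t)\le1$, we have $\alpha\le1/2$. Therefore
\[
\Phi(\rho^4)\le\frac{\alpha}{1-\rho^{-2}(1-\alpha)}\le\frac1{2-\rho^{-2}}<1 .
\]
This replaces \eqref{eq:Phi}, and the rest of the argument used only a common rotation.

For the converse, $\lambda_d(A_t-B_\pi)\le n\cos^2\gamma-\lambda_{\min}(B_\pi)$ for every $t$, so (SC) fails. If the wrong atoms form a tight frame, then $B_\pi=I$ for the uniform $\pi$.
\end{proof}

\subsection{Proof of Theorem \ref{the:phase}}

For $u\in(-\ell_k,0)\cup(0,\infty)$, put
\[
s_k(u)=\int\frac{d\nu_k(\lambda)}{\lambda+u},\qquad f_k(u)=\int\frac{\lambda\,d\nu_k(\lambda)}{\lambda+u}=1-us_k(u)>0 .
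\]
Then
\begin{equation}\label{eq:J}
J_k(u,\tau)=f_k(u)-\tau s_k(u)=1-(u+\tau)s_k(u).
\end{equation}
By \eqref{eq:J}, $F_k^+(\tau)$ is the minimum of $1$ and the infimum of $f_k(u)+\tau|s_k(u)|$ over those $u\in(-\ell_k,0)$ with $s_k(u)<0$. So $F_k^+$ is concave and nondecreasing, with $F_k^+(0+)=\alpha_k$. In particular,
\begin{equation}\label{eq:conc}
F_k^+(\tau)/\kappa\le F_k^+(\tau/\kappa)\le F_k^+(\tau)\qquad\text{for }\kappa\ge1 .
\end{equation}
The function $F_k^-$ is convex and nonnegative. It satisfies $F_k^-(0+)=\alpha_k$, and it vanishes for large $\tau$.

\myparagraph{Success when $\Delta<1$}
Choose $\tau$, and $u_k\in(-\ell_k,-\tau]$ for $k\in\Tcal$, such that
\[
\Delta':=\sum_{k\in\Tcal}J_k(u_k,\tau)+\sum_{k\in\Wcal}F_k^-(\tau)<1 .
\]
We abbreviate $s_k(u_k)$ and $f_k(u_k)$ by $s_k$ and $f_k$. All terms of $\Delta'$ are nonnegative, so each is less than $1$. By \eqref{eq:J}, $s_k<0$ for $k\in\Tcal$. Put $z=\sum_\Tcal|s_k|$, and take $\rho>1$ with $\Delta'+\tau z(\rho^2-1)<1$.

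Fix $\pi\in\Ncal_\rho$. Since $\nu_k(\{0\})>0$, for each $k\in\Wcal$ there is $u_k>0$ with $s_k=\rho^2z\pi_k$. By \eqref{eq:J},
\[
\sum_{k=1}^Lf_k\le\Delta'+\tau z(\rho^2-1)<1 .
\]
The matrices $H_k=G_k(G_k+u_k)^{-1}$ are positive semidefinite and uniformly bounded for large $n$, and $\ntr H_k\to f_k$. Apply Lemma~\ref{lem:quad} with constants slightly larger than the $f_k$. Use \eqref{eq:H} and the identity $u_k/(1-f_k)=1/s_k$. With probability tending to $1$, all $x_k\in\Scal_k$ with $\sum_kx_k=0$ satisfy
\[
\sum_{k\in\Tcal}\frac{\|x_k\|_{G_k}^2}{|s_k|}\le\sqrt\rho\sum_{k\in\Wcal}\frac{\|x_k\|_{G_k}^2}{s_k}.
\]
Multiplying by $z$ and using Cauchy--Schwarz on the left gives $p_+(x)^2\le\rho^{-3/2}\|x\|_{B_\pi}^2$ on $\Scal$. The set $\Ncal_\rho$ is finite, so \eqref{eq:net} gives $p_+^2\le\rho^{-1/2}p_-^2$ on $\Scal$. Thus recovery holds.

\myparagraph{Failure when $\Delta>1$}
Letting $\tau\to0$ in the definition of $\Delta$ shows that $\sum_{k=1}^L\alpha_k>1$.

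\emph{Step 1: reduction to load one.} Fix $\kappa_0\in(1,\Delta)$. For $k\in\Tcal$, replace each nonzero eigenvalue $\lambda$ of $G_k$ by $\kappa\max(\lambda,\kappa_0\ell_k)$, where $\kappa\ge1$. Let $\Delta(\kappa)$ be the new load.

For $u\le-\tau$, the integrand of $J_k$ is nonincreasing in $\lambda>-u$. Also $\max(\lambda,\kappa_0\ell_k)\le\kappa_0\lambda$ for $\lambda\ge\ell_k$. So for $\kappa=1$, the new $F_k^+(\tau)$ is at least the old $F_k^+(\tau/\kappa_0)$. By \eqref{eq:conc}, $\Delta(1)\ge\Delta/\kappa_0>1$.

Scaling by $\kappa$ replaces $F_k^+(\tau)$ by $F_k^+(\tau/\kappa)$. Hence $\Delta(\kappa)$ is continuous, by \eqref{eq:conc}, and it tends to $\sum_\Tcal\alpha_k<1$ as $\kappa\to\infty$. Fix $\kappa>1$ with $\Delta(\kappa)=1$.

From now on, all notation refers to this modified dictionary. For $k\in\Tcal$, the measure $\nu_k$ now has an atom at its smallest positive point $\ell_k$. The original correct cost is at least $\sqrt\kappa\,p_+$. By Proposition~\ref{prop:cost}, it is enough to find, with probability tending to $1$, a nonzero $x\in\Scal$ with $p_-(x)\le\sqrt\kappa\,p_+(x)$.

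\emph{Step 2: stationarity.} The continuous function of $\tau$ that defines $\Delta$ tends to $\sum_k\alpha_k>1$ at $0$, and it is at least $2$ for large $\tau$. So it attains its minimum $1$ at some $\tau>0$.

Let $k\in\Tcal$. Then $F_k^+(\tau)<1$, since another correct block contributes a positive amount. The function $J_k(\cdot,\tau)$ equals $1$ at $-\tau$, and it tends to $+\infty$ at $-\ell_k$ because of the atom. Hence it has an interior minimizer $u_k$, and $s_k<0$ by \eqref{eq:J}.

Let $k\in\Wcal$, and use the variable $y=1/u\in[0,\infty)$. We have $J_k\le\alpha_k-(1-\alpha_k)\tau y$. Moreover,
\[
(1+y\tau)^2\,\partial_yJ_k=\int(\lambda-\tau)\Big(\frac{1+y\tau}{1+y\lambda}\Big)^2d\nu_k(\lambda)
\]
is strictly decreasing in $y$. So $J_k$ has a unique maximizer $u_k\in(0,\infty]$. By Danskin's theorem, $F_k^-$ is differentiable at $\tau$ with derivative $-s_k$. If $u_k=\infty$, then $s_k=J_k=0$, and we leave this index out until Step 4.

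The function $\tau'\mapsto\sum_\Tcal J_k(u_k,\tau')+\sum_\Wcal F_k^-(\tau')$ has a local minimum at $\tau$, with value $1$. Together with \eqref{eq:J}, this gives
\begin{equation}\label{eq:stat}
\sum_ks_k=0,\qquad\sum_kJ_k(u_k,\tau)=1,\qquad\sum_kf_k=1 .
\end{equation}
Let $v_k=\int(\lambda+u_k)^{-2}d\nu_k$. The equation $\partial_uJ_k=0$ says that $\int\lambda(\lambda+u_k)^{-2}d\nu_k=\tau v_k$. Hence $s_k=(\tau+u_k)v_k$, and
\begin{equation}\label{eq:q}
q_k:=s_k^2/v_k=1-J_k(u_k,\tau)\in(0,1],\qquad\sum_k(1-q_k)=1 .
\end{equation}

\emph{Step 3: an approximate null vector.} The construction is modeled on the radial test vectors used for the Alon--Boppana bound \cite{Nilli}. Let $\mathsf g_k$ be free with laws $\nu_k$. Put $R_k=(\mathsf g_k+u_k)^{-1}$ and $Y_k=R_k/s_k-1$. Then
\[
\varphi(Y_k)=0,\qquad\varphi(Y_k^2)=\frac{1-q_k}{q_k},\qquad\mathsf g_kR_k=f_k-(1-f_k)Y_k .
\]
In $L^2(\varphi)$, define
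\[
\xi_k^0=\sqrt{q_k}\cdot1,\qquad\xi_k^{i+1}=\sum_{j\ne k}Y_j\xi_j^i .
\]
Each $\xi_k^i$ is a combination of words of length $i$, and $Q_k\xi_k^i=0$. By (F2), \eqref{eq:q} and induction, $\|\xi_k^{i+1}\|^2=\sum_{j\ne k}(1-q_j)=q_k$.

For an integer $M$, let $\xi_k=\sum_{i=0}^{M-1}\xi_k^i$, so that $\|\xi_k\|^2=Mq_k$. By \eqref{eq:free},
\begin{equation}\label{eq:cost}
\|\mathsf g_k^{1/2}R_k\xi_k\|^2=\tau v_k\cdot Mq_k=M\tau s_k^2 .
\end{equation}
Since $\sum_kf_k=1$, we have $\sum_kf_k\xi_k^{i+1}=\sum_j(1-f_j)Y_j\xi_j^i$. The sum over $i$ therefore telescopes:
\begin{equation}\label{eq:res}
\Big\|\sum_k\mathsf g_kR_k\xi_k\Big\|=\Big\|\sum_kf_k(\xi_k^0-\xi_k^M)\Big\|\le2 .
\end{equation}

\emph{Step 4: return to matrices.} Substitute $G_j$ for each $\mathsf g_j$ in $\mathsf g_kR_k\xi_k$. Apply the resulting matrices to one independent uniform unit vector, and call the images $\hat x_k\in\Scal_k$. For the indices left out in Step 2, put $\hat x_k=0$.

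The resolvents are uniformly approximated by polynomials on the spectra. So (F4) and spherical concentration transfer \eqref{eq:cost} and \eqref{eq:res} to these vectors. For fixed $M$, we get $\|\hat x_k\|_{G_k}\to\sqrt{M\tau}\,|s_k|$ in probability. Also, $e=\sum_k\hat x_k$ has norm at most $3$ with probability tending to $1$.

Let $\Sigma=\sum_{k=1}^LG_k$. There is a constant $\sigma>0$ such that $\Sigma\succeq\sigma I$ with probability tending to $1$. To see this, realize $\Scal_k$ as the range of a standard Gaussian matrix $\Gamma_k$ of size $n\times\dim\Scal_k$. For large $n$ we have $G_k\succeq\frac12\ell_k\Gamma_k\Gamma_k^\top/\|\Gamma_k\|^2$. The usual bounds on Gaussian singular values give $\|\Gamma_k\|^2\le9n$ and $\lambda_{\min}(\sum_k\Gamma_k\Gamma_k^\top)\ge\frac n2((\sum_k\alpha_k)^{1/2}-1)^2$ with probability tending to $1$.

Now set $x_k=\hat x_k-G_k\Sigma^{-1}e$. Then $\sum_kx_k=0$, and $\|x_k-\hat x_k\|_{G_k}^2\le e^\top\Sigma^{-1}e\le9/\sigma$. Let $x=\sum_\Tcal x_k$. Since $\sum_\Tcal\alpha_k<1$, the correct subspaces are almost surely independent for large $n$. Hence $p_+(x)=\sum_\Tcal\|x_k\|_{G_k}$. By \eqref{eq:stat}, $z:=\sum_\Tcal|s_k|=\sum_\Wcal s_k>0$. With probability tending to $1$,
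\[
p_+(x)\ge z\sqrt{M\tau}-C,\qquad p_-(x)\le z\sqrt{M\tau}+C,
\]
where $C$ does not depend on $M$. For a large fixed $M$, this gives $x\ne0$ and $p_-(x)\le\sqrt\kappa\,p_+(x)$. \qed

\subsection{Proof of Corollary \ref{cor:sub}}

The load does not change when all blocks are scaled by the same factor. So we may let each $\nu_k$ have mass $\alpha$ at $1$ and mass $1-\alpha$ at $0$. Values $\tau\ge1$ do not matter for the infimum. Write $\alpha=\sin^2\beta$ and $\tau=\sin^2\psi$, where $\beta<\pi/4$. Then
\[
J_k(u,\tau)=\frac{\sin^2\beta\cos^2\psi}{1+u}-\frac{\cos^2\beta\sin^2\psi}{u}.
\]
Optimizing over $u$ gives $F_k^+=\sin^2\min(\beta+\psi,\pi/2)$ and $F_k^-=\sin^2\max(\beta-\psi,0)$. Therefore
\begin{align*}
\Delta&=\min_{0\le\psi\le\beta}\big[2\sin^2(\beta+\psi)+(L-2)\sin^2(\beta-\psi)\big]\\
&=\tfrac12\big(L-|2e^{2i\beta}+(L-2)e^{-2i\beta}|\big)
=\tfrac12\Big(L-\sqrt{L^2-32(L-2)\alpha(1-\alpha)}\Big).
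\end{align*}
The second equality holds because the complex number has argument in $[-2\beta,0]$ when $L\ge4$. Thus $\Delta-1$ has the sign of $8(L-2)\alpha(1-\alpha)-(L-1)$, and Theorem~\ref{the:phase} applies. Finally, $(L-1)/(L-2)$ decreases to $1$, and $8\alpha(1-\alpha)=1$ at $1/\alpha=4+2\sqrt2$. \qed

\subsection{Proof of Proposition \ref{prop:old}}

Consider two independent uniform subspaces with limiting relative dimensions $\sin^2\beta_1$ and $\sin^2\beta_2$. Their largest principal cosine tends in probability to $\sin\min(\beta_1+\beta_2,\pi/2)$ \cite{Wachter,Johnstone}. This gives the claim about $\mu$.

Let $P_k$ project onto $\Scal_k$, so that $G_k=(n/d_0)P_k$. The smallest eigenvalue of $P_1+P_2$ on $\Scal$ is $1-\|P_1P_2\|$. It is attained at the normalized difference $w$ of the first pair of principal vectors, and this $w$ has $\|P_1w\|=\|P_2w\|$. Hence
\begin{equation}\label{eq:gamma}
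d_0\cos^2\gamma=\tfrac12(1-\|P_1P_2\|)\longrightarrow\sin^2(\pi/4-\beta).
\end{equation}
Likewise, $d_0\cos^2\theta(\Scal)\to\sin^2\min(\beta+\beta',\pi/2)$. This proves the claims about the PRC.

Choose $w$ uniformly among the unit vectors of $\Scal$ that maximize $\|P_3w\|$. Given $\Scal_1$ and $\Scal_2$, it is uniform on the sphere of $\Scal$. So $\|P_1w\|^2$ and $\|P_2w\|^2$ tend to $1/2$, while $\|P_3w\|^2\to\sin^2\min(\beta+\beta',\pi/2)$. Thus the UDC fails if $\beta+\beta'>\pi/4$. This inequality is equivalent to $\alpha>1/10$, since $\tan^{-1}\frac13+\tan^{-1}\frac12=\frac\pi4$.

Finally, $v\mapsto(P_1v,P_2v)$ is an isomorphism from $\Scal$ to $\Scal_1\times\Scal_2$. By \eqref{eq:gamma}, its inverse has bounded norm with probability tending to $1$. It maps $\mathcal K^o$ to a product of two balls of equal radius. So the directions of the dual points are exactly those with $\|P_1v\|=\|P_2v\|$. Rescaling $P_2w$ by a factor $1+o(1)$ therefore gives a dual point whose direction is within $o(1)$ of $w$. Hence $d_0\cos^2\theta(\mathcal A)$ and $d_0\cos^2\theta(\Scal)$ have the same limit, which proves the claims about the DRC. \qed

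\end{document}
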